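# Conditional Random Fields Trained in One Pass with Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized one-pass algorithm for log-linear models, which include logistic regression and conditional random fields. Consider any $n$ examples fixed in advance, with at most $K$ classes and feature vectors in the unit ball of $\mathbb R^d$. The expected regret in logarithmic loss, against all weight vectors of norm at most $B$, is $O(d\ln(Bn)\ln^{3/2}(nK))$. Each example costs three inference calls and $O(\ln n)$ dot products. The memory, and all the remaining work over the whole pass, are polynomial in $d$ and $\ln(nBK)$. Each prediction mixes two models and a small uniform component. To our knowledge, earlier algorithms with regret polylogarithmic in both $B$ and $n$ store and revisit the whole training set, even for two classes. The result is theoretical: the constants and the polynomial are large.

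## 1 Introduction

A sequence labeller assigns a label to each token of an input sequence. Training it requires repeated calls to an inference procedure, and these calls dominate the cost. One would like to make a few calls per example, in a single pass, and still predict as well as a method that can revisit all the data.

Bordes, Usunier and Bottou [1] approached this goal with OLaRank, an online solver for structured SVMs. It alternates a cheap step on each new example with *Reprocess* steps on stored *support patterns*, and it comes close to batch accuracy in their experiments. Their regret bound, however, is the one that holds without any reprocessing. They suggest that the true regret is much smaller, and they set second order methods aside as too costly. This raises a general question: how small can the regret be when each example costs about as much as a perceptron update?

We study this question for the logarithmic loss of conditional random fields (CRFs) [2]. The gap between online and batch training is clearly visible there: in [1], a CRF tagger reaches 94.42% accuracy after one stochastic gradient pass and 96.75% after batch training. Below, $d$ is the number of parameters, $n$ the number of examples, $K$ the number of classes and $B$ the norm of the competing weight vector.

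*Bayesian algorithms* average over all weight vectors. Their regret is $O(d\ln(Bn))$ [3,4], and neither logarithm can be removed in general [4,5]. They are batch algorithms in cost, because they keep every example and each prediction takes time polynomial in $n$.

*Online algorithms* that predict with a single weight vector are cheaper. Gradient descent has regret $O(B\sqrt n)$. The online Newton step and its faster versions [6,7] have regret logarithmic in $n$, with a factor exponential in $B$. No learner of this kind has regret polynomial in $B$ and $\ln n$, even for two classes [8]. The improper learners of [9,10,11] escape this lower bound, but their regret bounds are at least linear in $B$ and their time per example is at least quadratic in $d$. The dependence on $B$ matters because $B$ plays the role of an inverse margin.

Compressing the Bayesian computation is not straightforward. The online sampler of [12] assumes that the posterior concentrates and drifts slowly. Logistic losses have no small coresets of bounded relative error in general [13]. Optimal regret with memory independent of the horizon was recently obtained for portfolio selection [14], whose losses are exp-concave.

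We propose an algorithm, TwinCRF, whose expected regret is within a factor $O(\ln^{3/2}(nK))$ of the Bayesian bound on every sequence of examples fixed in advance. It makes three inference calls per example. Up to logarithmic factors, it keeps $d$ support patterns and reprocesses them $d$ times *in the whole pass*. Its total cost is therefore that of one stochastic gradient pass, up to a factor $O(\ln n)$ and an additive term polynomial in $d$ and $\ln(nBK)$.

Several ingredients come from earlier work. The two kinds of steps, and their names, are from [1]. Reweighting a few models and occasionally redrawing them is the particle method of [15]. Subsampling the remainder of a Taylor expansion is common in large scale sampling [16]. Cutting through the estimated mean of a distribution follows [17], and restarting with a halved learning rate is a standard device (see e.g. [18]). What we add is a proof that each interval between two Reprocess steps earns a definite expected gain over a slow exponential weights learner. These gains pay for making that learner slower still, until no further reprocessing is needed.

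## 2 Representation and Inference

A pattern $p$ has a set $\mathcal C(p)$ of possible classes, of known size at most $K$. Features $\Phi(p,c)\in\mathbb R^d$ satisfy $\|\Phi(p,c)\|\le1$. A weight vector $w$ defines the distribution

$$P_w(c\mid p)=\frac{e^{\langle w,\Phi(p,c)\rangle}}{Z(w,p)},\qquad Z(w,p)=\sum_{c\in\mathcal C(p)}e^{\langle w,\Phi(p,c)\rangle}.$$

In particular, $P_0$ is uniform. An *inference call* returns $\ln Z(w,p)$ and its gradient in $w$. We count real arithmetic, elementary functions and random draws at unit cost.

Following [1], we consider two ways to cast sequence labelling in this form. Both use a label set $\mathcal Y$ and local features $\Phi_{\rm g}(x^t,y^{t-k},\dots,y^t)$ of norm at most one, where $k$ is the Markov order.

### 2.1 Exact Inference

A pattern is a sequence of at most $T$ tokens and a class is a complete label sequence, so that $K=|\mathcal Y|^T$. The feature vector is the sum of the local features. Dividing it by $T$ restores our normalization and replaces $B$ by $BT$. An inference call is one run of the forward-backward algorithm, which has the same order of cost as Viterbi decoding.

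### 2.2 Greedy Inference

A pattern is one token together with the $k$ previous true labels, and a class is one label. Then $K=|\mathcal Y|$, and an inference call computes $|\mathcal Y|$ scores.

## 3 Training

### 3.1 The Online Problem

The examples $(p_1,c_1),\dots,(p_n,c_n)$ are arbitrary, but they do not depend on the random draws of the learner. The values $n\ge2$, $K\ge2$ and $B\ge1$ are known. Before seeing $c_i$, the learner outputs a distribution $q_i$ on $\mathcal C(p_i)$.

The loss $\ell_i(w)=-\ln P_w(c_i\mid p_i)$ is convex, nonnegative and 2-Lipschitz. For $u$ in the ball $W=\{w:\|w\|\le B\}$, define

$$\operatorname{regret}(u)=\sum_{i=1}^n\big(-\ln q_i(c_i)-\ell_i(u)\big).$$

Given a *center* $a$, we split each loss into a tangent and a remainder:

$$\ell_i(w)=\ell_i(a)+\langle g_i,w-a\rangle+N_i(w),\qquad g_i=\nabla\ell_i(a).\tag{1}$$

Let $\mathbb E_c$ denote expectation under $P_a(\cdot\mid p_i)$, and put $\psi_{ic}=\Phi(p_i,c)-\mathbb E_c\Phi(p_i,c)$. A direct calculation gives

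$$N_i(w)=\ln\mathbb E_c\,e^{\langle w-a,\psi_{ic}\rangle}.\tag{2}$$

The remainder is convex, nonnegative and 2-Lipschitz, and it vanishes at $a$.

### 3.2 Log-Concave Distributions

We use two published results.

**Fact 1** ([19], Section 5). *Let $X$ be a real log-concave variable with mean 0 and variance 1. Its density is at most 1, $\Pr(X\ge0)\ge1/e$, and $\Pr(|X|>t)\le e^{1-t}$ for all $t\ge0$.*

**Fact 2** ([20], started from a near-minimizer found by the ellipsoid method [21]). *Let $U$ be convex and $\lambda$-Lipschitz on $W$. One can draw a point of $W$ whose law is within total variation $\delta$ of the density proportional to $e^{-U}$. The number of operations and evaluations of $U$ is polynomial in $d$, $\ln(2+\lambda B)$ and $\ln(1/\delta)$.*

Let $\pi$ be such a density, with mean $\mu$ and covariance $\Sigma$. For a matrix $M$, write $\|x\|_*=\|M^\top x\|$. We call a pair $(a,M)$ *$\varepsilon$-accurate* if

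$$\Sigma\preceq MM^\top\preceq4\Sigma\qquad\text{and}\qquad|\langle a-\mu,x\rangle|\le\varepsilon\|x\|_*\quad\text{for all }x.\tag{3}$$

For $\varepsilon\le1/4$, such a pair can be computed with probability at least $1-n^{-2}$ from $m=\operatorname{poly}(d,1/\varepsilon,\ln n)$ samples. Take for $a$ the empirical mean and for $MM^\top$ twice the empirical covariance.

To check this, first consider exact samples, in coordinates where $\mu=0$ and $\Sigma=I$. The tail bound of Fact 1 lets us truncate each coordinate at $O(\ln(mnd/\varepsilon))$. By Hoeffding's inequality, all empirical first and second moments are then within $\varepsilon/d$ of their true values with probability $1-n^{-2}/2$. This implies (3). Using Fact 2 with $\delta=1/(2mn^2)$ adds $n^{-2}/2$ to the failure probability.

## 4 Online Optimization

TwinCRF cuts the stream into *blocks* and groups the blocks into *stages*. Each block leaves a convex *summary* $F$ of its losses. A stage has a threshold $H$ and a learning rate $\eta$. We use the following constants, which we have not tried to optimize:

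$$\Lambda=\ln(2nK),\quad\sigma=\frac1{18000\sqrt\Lambda},\quad\varepsilon=\frac\sigma{400},\quad L=1+d\ln(2Bn^2),\quad Q=\frac{480000\,L}{\sigma^2}.$$

### 4.1 Building Blocks

**Reprocess** opens a block. Let $S$ be the sum of the earlier summaries of the current stage, and let $\pi$ be the density on $W$ proportional to $e^{-\eta S}$.

1. Compute $(a,M)$ for $\pi$ as in Section 3.2.
2. Draw $\xi=\sigma M\zeta$, where $\zeta$ is a standard Gaussian vector. We call $a+\xi$ and $a-\xi$ the *twins*.
3. Draw $J=GM^\top/\sqrt\kappa$, where $G$ is a $\kappa\times d$ standard Gaussian matrix and $\kappa=\lceil4\ln(4n^3)\rceil$.
4. Set $h=0$.

**ProcessNew** handles example $i$, using the center $a$ of the current block.

1. Let $\omega_+$ and $\omega_-$ sum to one and be proportional to $\exp(-\sum_j\ell_j(a\pm\xi))$, where $j$ runs over the earlier examples of the block. Predict
$$q_i=\Big(1-\frac1{2n}\Big)\big(\omega_+P_{a+\xi}+\omega_-P_{a-\xi}\big)+\frac1{2n}P_0.$$
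2. Observe $c_i$. Compute $g_i$ and $\nu_i=\max\{N_i(a+\xi),N_i(a-\xi)\}$.
3. If $\|Jg_i\|>H$, close the block by a *jump*, with $V(w)=\max\{0,\langle g_i,w-a\rangle\}$.
4. Otherwise *accept* the example and add $g_i$ to $h$. Put $r_i=0$ if $\nu_i<1/n$, and $r_i=\min\{1,\nu_i/H\}$ otherwise. With probability $r_i$, keep the example as a support pattern and close the block by a *store*, with $V=N_i/r_i$.
5. If the block is still open and $\|Jh\|>H$, close it by a *drift*, with $V=0$.

A block that is still open when the data run out is *unfinished* and has $V=0$. In all cases, the summary is

$$F(w)=A+\langle h,w-a\rangle+V(w),\qquad A=\sum_{i\text{ accepted}}\ell_i(a).\tag{4}$$

Because of the uniform component, we always have $-\ln q_i(c_i)\le\Lambda$.

### 4.2 Scheduling

Stage $j=0,1,\dots$ starts with $S=0$, lasts $\lceil Q\rceil$ blocks, and uses

$$H_j=2^j\cdot2\cdot10^6\Lambda,\qquad\eta_j=\frac\sigma{4800H_j}.$$

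Its summaries and support patterns are discarded when it ends. If a block with $H\ge8Bn^2$ closes, the algorithm *stops* and predicts $P_0$ on all remaining examples. We show below that this is unlikely.

The analysis measures gains in units of $\gamma_j=\sigma H_j/100$. Dropping the stage index, we have

$$4\varepsilon H=48\eta H^2=\gamma,\qquad\gamma\ge\ln2,\qquad\frac H{1600}-\Lambda\ge25\gamma,\qquad\frac L\eta=Q\gamma.\tag{5}$$

## 5 Theoretical Analysis

We first bound the resources used by TwinCRF and then its regret.

### 5.1 Sparsity Guarantee

**Proposition 1.** *On every run, TwinCRF holds $O(d\Lambda\ln(Bn))$ support patterns at any time and calls Reprocess $O(d\Lambda\ln^2(Bn))$ times. Each ProcessNew makes three inference calls and $O(\ln n)$ dot products and additions with feature vectors or their averages. The memory, counted in numbers and patterns, and the total cost of all Reprocess steps, counted in operations and inference calls, are polynomial in $d$ and $\ln(nBK)$.*

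*Proof.* A block stores at most one pattern and a stage has at most $\lceil Q\rceil$ blocks. The stopping rule allows at most $1+\lceil Q\rceil\lceil\log_2(8Bn^2)\rceil$ blocks in total.

ProcessNew calls inference at $a$ and at the twins. It computes $Jg_i$ with $\kappa$ dot products, and maintains $Jh$ by addition.

A nonzero $r_i$ is at least $1/(nH)$. Each example therefore adds at most $2+2nH$ to the Lipschitz constant of $S$, and

$$\eta S\text{ is convex and }n^2\text{-Lipschitz}.\tag{6}$$

Evaluating $S$ takes $O(dQ)$ operations and one inference call per support pattern. Fact 2 and Section 3.2 then bound the cost of Reprocess. ∎

### 5.2 Regret Bound

**Theorem 1.** *In the setting of Sections 2 and 3.1, for every fixed sequence of examples and every $u\in W$, TwinCRF satisfies*

$$\mathbb E\operatorname{regret}(u)\le\frac{3L}{\eta_0}+4\Lambda+2=O\big(d\ln(Bn)\ln^{3/2}(nK)\big).$$

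The proof compares both the learner and $u$ with the *value* of each block,

$$\operatorname{val}=-\frac1\eta\ln\mathbb E_{w\sim\pi}\,e^{-\eta F(w)}.$$

Each way of closing a block favors the learner in this comparison. After a jump or a store, $V$ is large on a constant fraction of $\pi$, which raises the value. After a drift, one twin is likely to have done much better than the center, which lowers the loss of the learner.

**Regular Blocks.** Consider a block that opens at example $i_0$, and define $g_i$ and $\psi_{ic}$ from its center for all $i\ge i_0$. Call the block *regular* if the following conditions hold.

- **(R1)** The pair $(a,M)$ is $\varepsilon$-accurate.
- **(R2)** For all $i\ge i_0$, both $x=g_i$ and $x=g_{i_0}+\dots+g_i$ satisfy $\frac12\|x\|_*\le\|Jx\|\le2\|x\|_*$.
- **(R3)** For all $i\ge i_0$ and all classes $c$, we have $|\langle\xi,\psi_{ic}\rangle|\le\|\psi_{ic}\|_*/7200$.

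Since the data are fixed, regularity is decided as soon as Reprocess ends. The vectors in (R2) and (R3) are determined before $J$ and $\xi$ are drawn.

Given the past, each condition fails with probability at most $n^{-2}$. For (R1), this is Section 3.2. For (R2), a chi-square variable with $\kappa$ degrees of freedom leaves $[\kappa/4,4\kappa]$ with probability at most $2e^{-\kappa/4}$, and there are at most $2n$ vectors. For (R3), the Gaussian tail bound gives a failure probability of at most

$$2nK\exp\Big(-\frac1{2\cdot7200^2\sigma^2}\Big)\le2nKe^{-3\Lambda}=(2nK)^{-2}\le\min\Big\{n^{-2},\frac1{64}\Big\}.\tag{7}$$

**The Value of a Block.** The first lemma says that a small linear term barely lowers the value, whereas a nonnegative term raises it.

**Lemma 1.** *Assume (R1).*

*(i) For every $x$, we have $\pi\{w:\langle w-a,x\rangle\ge\|x\|_*/40\}\ge1/4$.*

*(ii) Suppose that $\eta\|h\|_*\le1/40$, that $V\ge0$, and that $\pi\{V\ge v\}\ge1/8$ for some $v\in[0,1/\eta]$. Then*

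$$\operatorname{val}\ge A-\varepsilon\|h\|_*-3\eta\|h\|_*^2+v/20.$$

*Proof.* One-dimensional marginals of $\pi$ are log-concave. By (3), the standard deviation of $\langle w,x\rangle$ lies between $\|x\|_*/2$ and $\|x\|_*$. Fact 1 gives $\Pr(X\ge1/10)\ge1/e-1/10>1/4$. Thus $\langle w-\mu,x\rangle\ge\|x\|_*/20$ with probability at least $1/4$. Since $\varepsilon\le1/40$, this proves (i).

For (ii), write $\eta\langle h,w-\mu\rangle=sX$, with $X$ as in Fact 1 and $0\le s\le\eta\|h\|_*\le1/40$. The tail bound gives $\mathbb E|X|^l\le e\,l!$, so

$$\mathbb Ee^{-sX}\le1+e\sum_{l\ge2}s^l\le1+3s^2.$$

Since $e^{-sX}\ge1-s|X|$ and $\mathbb E|X|\le1$, we also have $\mathbb E[e^{-sX}\mathbf 1_{V\ge v}]\ge1/8-s\ge1/10$. Hence

$$\mathbb Ee^{-sX-\eta V}\le1+3s^2-\frac{1-e^{-\eta v}}{10}\le1+3s^2-\frac{\eta v}{20}.$$

Take logarithms, use $\ln(1+x)\le x$, and bound $|\langle h,\mu-a\rangle|$ by (3). ∎

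The next lemma explains why a single support pattern can stand for a long block. The remainder measured at the twins is also present, amplified, on a constant fraction of $\pi$. No bound on $B$ is involved.

**Lemma 2.** *Under (R1) and (R3), every $i\ge i_0$ satisfies $\pi\{N_i\ge60\nu_i\}\ge1/8$.*

*Proof.* Let $\chi(s)=e^s-1-s\ge0$. Its power series shows that $\chi$ increases on $[0,\infty)$, that $\chi(s)\le\chi(|s|)$, and that $\chi(s/3)\le\chi(s)/9$ for $s\ge0$. Since $\mathbb E_c\psi_{ic}=0$, equation (2) becomes

$$e^{N_i(w)}-1=\mathbb E_c\,\chi(\langle w-a,\psi_{ic}\rangle).$$

Put $s_c=\|\psi_{ic}\|_*/40$, and define

$$\bar R=\mathbb E_c\,\chi(s_c),\qquad R(w)=\mathbb E_c\big[\chi(s_c)\,\mathbf 1\{\langle w-a,\psi_{ic}\rangle\ge s_c\}\big].$$

Then $0\le R\le\bar R$ and $R(w)\le e^{N_i(w)}-1$. Lemma 1(i) gives $\mathbb E_\pi R\ge\bar R/4$. It follows that $R(w)\ge\bar R/8$ on a set of $\pi$-measure at least $1/8$.

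By (R3), we have $|\langle60\xi,\psi_{ic}\rangle|\le s_c/3$ for every class. Hence $e^{N_i(a\pm60\xi)}-1\le\bar R/9$. On the set above, and for both signs,

$$N_i(w)\ge N_i(a\pm60\xi)\ge60\,N_i(a\pm\xi).$$

The last inequality uses convexity and $N_i(a)=0$. ∎

**The Gain of a Block.** Let $\operatorname{loss}$ be the sum of $-\ln q_i(c_i)$ over a block, and let $n'$ be its number of examples. Write $\mathbf 1_{\rm jump}$, $\mathbf 1_{\rm store}$, $\mathbf 1_{\rm drift}$ and $\mathbf 1_{\rm unf}$ for the indicators of its four possible endings.

**Lemma 3.** *Condition on the run before a block, on its $a$, $M$ and $J$, and on the block being regular. Then*

$$\mathbb E[\operatorname{loss}-\operatorname{val}]\le-9\gamma+\mathbb E\big[2n'/n+25\gamma\,\mathbf 1_{\rm unf}\big],\tag{8}$$

$$\mathbb E\Big[F(u)-\sum_{i\text{ in the block}}\ell_i(u)\Big]\le0.\tag{9}$$

*Proof.* We first bound the value from below. Before an example is accepted we have $\|Jh\|\le H$, and an accepted example has $\|Jg_i\|\le H$. By (R2), the final $h$ satisfies $\|h\|_*\le4H$, so $\eta\|h\|_*\le1/40$. We apply Lemma 1(ii) with the following choices of $v$, all at most $1/\eta$.

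- After a jump, $\|g_i\|_*\ge H/2$, and Lemma 1(i) allows $v=H/80$.
- After a store, $\nu_i/r_i\ge H$, and Lemma 2 allows $v=60H$.
- In the other cases, take $v=0$.

Using (5), we obtain

$$\operatorname{val}\ge A-2\gamma+\frac H{1600}\mathbf 1_{\rm jump}+3H\,\mathbf 1_{\rm store}.\tag{10}$$

We next bound the loss from above. Let $I$ be an initial segment of the block. The product over $I$ of the probabilities given by the mixture of the twins telescopes to $\frac12\sum_\pm\exp(-\sum_{i\in I}\ell_i(a\pm\xi))$. Keep the better twin, expand its losses by (1), and use $-\ln(1-\frac1{2n})\le\frac1n$. This gives

$$\sum_{i\in I}-\ln q_i(c_i)\le\ln2+\sum_{i\in I}\Big(\ell_i(a)+\nu_i+\frac1n\Big)-\Big|\Big\langle\sum_{i\in I}g_i,\xi\Big\rangle\Big|.$$

Take for $I$ the accepted examples with $r_i<1$. They satisfy $\nu_i\le Hr_i+1/n$. Only the last example of the block can lie outside $I$, and it cannot do so after a drift. If it causes a jump, it costs at most $\Lambda$. If it has $r_i=1$, it costs at most $\Lambda\le\ell_i(a)+Hr_i$. Therefore

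$$\operatorname{loss}\le A+\gamma+\frac{2n'}n+H\sum_{i\text{ accepted}}r_i+\Lambda\,\mathbf 1_{\rm jump}-|\langle h,\xi\rangle|\,\mathbf 1_{\rm drift}.\tag{11}$$

Each accepted example is stored with conditional probability $r_i$, so $\mathbb E\sum r_i=\mathbb E\mathbf 1_{\rm store}$. Subtracting (10) from (11) and using (5) gives

$$\mathbb E[\operatorname{loss}-\operatorname{val}]\le3\gamma+\mathbb E\big[2n'/n+25\gamma\,\mathbf 1_{\rm unf}\big]-\mathbb E\,\Gamma,$$

where

$$\Gamma=2H\,\mathbf 1_{\rm store}+25\gamma\,(\mathbf 1_{\rm jump}+\mathbf 1_{\rm unf})+|\langle h,\xi\rangle|\,\mathbf 1_{\rm drift}\ge0.$$

To prove (8), it suffices to show that $\Gamma\ge25\gamma$ with probability at least $1/2$. This inequality always holds unless the block ends by a drift.

Imagine running the block with all stores suppressed. This run depends only on $a$, $J$, $H$ and the data, and not on $\xi$. The real block can end by a drift only if this run does, and then both end with the same vector $h^\circ$. By (R2), we have $\|h^\circ\|_*\ge H/2$.

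Before conditioning on (R3), the variable $\langle h^\circ,\xi\rangle$ is a centered Gaussian with standard deviation at least $\sigma H/2$. Its absolute value exceeds $\sigma H/4=25\gamma$ with probability at least $0.6$. By (7), this probability remains at least $1/2$ after conditioning on (R3). This proves (8).

For (9), consider the contribution of each example to $F(u)$. An accepted example contributes its tangent, plus $N_i(u)/r_i$ with conditional probability $r_i$. By (1) and $N_i\ge0$, the conditional mean of this contribution is at most $\ell_i(u)$, including when $r_i=0$. An example that causes a jump contributes $\max\{0,\langle g_i,u-a\rangle\}$. This is at most $\ell_i(u)$ because $\ell_i$ is convex and nonnegative. ∎

**Summing over Stages.** Within one stage we use the classical volume argument for exponential weights (see e.g. [4,6]).

**Lemma 4.** *For any initial segment of the blocks of a stage, $\sum_b(\operatorname{val}_b-F_b(u))\le L/\eta=Q\gamma$.*

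*Proof.* Put $S=\sum_bF_b$. The values telescope to $-\frac1\eta\ln\mathbb E\,e^{-\eta S(w)}$, with $w$ uniform on $W$. Let $\rho=1/(2Bn^2)$. The set $(1-\rho)u+\rho W$ lies in $W$ and has relative volume $\rho^d$. By (6), we have $\eta S\le\eta S(u)+1$ on this set. The expectation is thus at least $\rho^de^{-\eta S(u)-1}$. ∎

*Proof of Theorem 1.* Let blocks $1,\dots,\beta$ be those that precede the first irregular block, or all the blocks if none is irregular. Let $\mathcal R$ be the regret accumulated on them.

The event $b\le\beta$ says that block $b$ is opened and that blocks $1,\dots,b$ are regular. We can therefore apply Lemma 3 on this event, add (8) and (9), and sum over $b$. The terms $2n'/n$ sum to at most 2, and only block $\beta$ can be unfinished. Writing $j(b)$ for the stage of block $b$, we get

$$\mathbb E\,\mathcal R\le2+\mathbb E\Big[\sum_{b\le\beta}\big(\operatorname{val}_b-F_b(u)\big)+25\gamma_{j(\beta)}-9\sum_{b\le\beta}\gamma_{j(b)}\Big],$$

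where the bracket is zero if $\beta=0$.

We bound the bracket on every run. Put $j=j(\beta)$. By Lemma 4, the first sum is at most $Q(\gamma_0+\dots+\gamma_j)\le2Q\gamma_j$. The stages before $j$ are complete, so the last sum is at least $Q(\gamma_0+\dots+\gamma_{j-1})=Q(\gamma_j-\gamma_0)$. Since $Q\ge25$, the bracket is at most

$$3Q\gamma_j-9Q(\gamma_j-\gamma_0)\le3Q\gamma_0=3L/\eta_0.$$

It remains to count the examples that follow block $\beta$. Each adds at most $\Lambda$ to the regret. Such examples exist only if some block is irregular, or if the algorithm stops after a regular block. There are at most $n$ blocks, so the first event has probability at most $3/n$.

For the second event, note that at most one block has $H\ge8Bn^2$, and suppose that it is regular. Since $\pi$ is supported on $W$, condition (3) gives $\|x\|_*\le2B\|x\|$. By (R2), both $\|Jg_i\|$ and $\|Jh\|$ stay at most $8Bn$, so there is no jump and no drift. By (2) and (R3), every $\nu_i$ is at most $B$. A store thus has probability at most $nB/H\le1/n$.

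The remaining examples add at most $(4/n)\cdot n\Lambda=4\Lambda$ to the expected regret. Finally, $1/\eta_0=4800H_0/\sigma=O(\Lambda^{3/2})$. ∎

**Application.** With exact inference on $n$ sequences of length at most $T$, ProcessNew runs forward-backward three times per sequence, and the expected regret is

$$O\big(d\ln(BTn)\,(T\ln|\mathcal Y|+\ln n)^{3/2}\big).$$

With the greedy model on $n$ tokens, the expected regret is $O(d\ln(Bn)\ln^{3/2}(n|\mathcal Y|))$ for any Markov order. As in [1], this second bound concerns predictions conditioned on the true previous labels.

The usual online-to-batch conversion gives a statistical guarantee with a compact final model. Write $\operatorname{risk}(q)=\mathbb E[-\ln q(c\mid p)]$ for a fresh example $(p,c)$.

**Corollary 1.** *Let the examples be i.i.d. from any distribution satisfying the assumptions of Section 2. The average predictor $\bar q=\frac1n\sum_iq_i$ is a mixture of $O(d\Lambda\ln^2(Bn))$ log-linear models, and*

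$$\mathbb E\operatorname{risk}(\bar q)\le\min_{u\in W}\operatorname{risk}(P_u)+O\Big(\frac{d\ln(Bn)\ln^{3/2}(nK)}n\Big).$$

*Proof.* The twins and weights that define $q_i$ are chosen before example $i$ is read. Hence $\mathbb E[-\ln q_i(c_i)]=\mathbb E\operatorname{risk}(q_i)$. Apply Theorem 1 conditionally on the sample, take expectations, and use the convexity of $-\ln$. The components of $\bar q$ are $P_0$ and two twins per block, and Proposition 1 bounds the number of blocks. ∎

**Interpretation.** Table 1 compares the guarantees for a fixed number of classes. The vector operations of ProcessNew touch only the features present in the current example, so its cost also benefits from sparse data.

**Table 1.** Regret and total time for a fixed number of classes and dense features. The last row is in expectation, for data fixed in advance.

| Algorithm | Regret bound | Total time |
|---|---|---|
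| Gradient descent | $B\sqrt n$ | $nd$ |
| Online Newton step [6,7] | $e^{O(B)}d\ln n$ | at least $nd^2$ |
| Improper second order methods [9,11] | $Bd\ln(Bn)$ | at least $nd^2$ |
| Bayesian mixture [3,4] | $d\ln(Bn)$ | polynomial, superlinear in $n$ |
| TwinCRF | $d\ln(Bn)\ln^{3/2}n$ | $nd\ln n+\operatorname{poly}(d,\ln(Bn))$ |

The comparison has limits. The regret bounds of [9,11] are smaller than ours when $B$ is below the order of $\ln^{3/2}n$, and they also hold against data that adapt to the learner. Our additive cost is a polynomial of high degree in $d$, so the gain in time appears only on long streams. The theorem does not bound the hinge regret of OLaRank itself.

## 6 Conclusion

For log-linear models and data fixed in advance, one pass with three inference calls per example achieves an expected regret polylogarithmic in the number of examples, the number of classes and the norm of the competitor. Nearly all examples can be discarded as soon as they are read. The number of support patterns, and the number of times they must be reprocessed, are nearly linear in the dimension and only polylogarithmic in the length of the stream.

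Two questions remain open. One is whether the factor $\ln^{3/2}(nK)$ can be removed at the same cost. The other is whether log-concave sampling can be replaced by a step light enough for practical use.
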